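# Productive punishment can wear out the defector shield of integrated strong reciprocity in finite populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under integrated strong reciprocity (ISR), defectors shield reciprocators from unconditional cooperators, while punishment raises welfare by making defectors rare. We ask how long such a shield lasts. We study ISR in a population of size $N\to\infty$ with Fermi imitation of intensity $s$ and a mutation rate that vanishes subexponentially. Let $c$, $\gamma$, and $d$ be the costs of helping, punishing, and complexity. Whatever the benefit and the penalty, the mean lifetime of the ISR–defector coexistence is at most $\exp[4Ns(c+d)/27+o(N)]$. For weak selection and $d\le c/10$, we determine its exponent, which tends to zero as the penalty grows. In the same regime, apart from boundary cases, coexistence prevails in the long run if and only if reciprocators at equilibrium are more than three times as frequent as at their invasion threshold and *punishing costs less than helping*. For any fixed $s$ and $d<c$, defection prevails if $\gamma>c^3/(c^2-d^2)$, whereas coexistence prevails for large penalties if $\gamma<c-d$. For large penalties, a small fraction of permanent defectors removes the restriction on $\gamma$.

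## Significance Statement

A community that relies on a few defectors to expose second-order freeloaders risks losing them by chance. Effective punishment increases this risk. In a finite-population model of integrated reciprocity, we show that a large penalty speeds up the collapse of cooperation as well as its emergence. Under weak selection and modest complexity costs, the outcome for large penalties depends on whether it is cheaper to punish or to help.

# 1 Introduction

Conditional cooperators are vulnerable when nobody defects. Unconditional cooperators (ALLC) then spread, and unconditional defectors (ALLD) follow (Nowak & Sigmund, 1998; Imhof et al., 2005). Integrating upstream and downstream reciprocity avoids this by keeping defectors present at a stable equilibrium (Sasaki et al., 2024, 2025). Sasaki and Uchida (2026) added costly punishment and obtained integrated strong reciprocity (ISR). In their infinite population, defection is *protective*, because ALLC cannot invade while defectors remain. Punishment can also be *productive*, because it reduces the number of defectors enough to raise welfare. These two effects compete, since a thin shield can disappear by chance.

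Existing results do not settle this competition. The small-mutation limit retains only homogeneous states (Fudenberg & Imhof, 2006), and its extension to coexistence states is an approximation (Vasconcelos et al., 2017). Escape times from coexistence are known for two strategies (Antal & Scheuring, 2006; Assaf & Mobilia, 2010), but the shield involves three. Simulations on lattices show that larger fines need not help (Helbing et al., 2010) and that layers of defectors can protect punishers (Szolnoki & Perc, 2017). Dubey and Chakraborty (2026) simulate upstream and downstream reciprocators in finite populations, without ALLC or punishment.

We keep the ISR payoffs unchanged and ask three questions. First, how long does the shield last? Second, when does coexistence prevail over repeated episodes of emergence and collapse? Third, can the shield be made durable?

We address these questions analytically for large populations with Fermi imitation and rare mutation. For weak selection and a complexity cost of at most one tenth of the cost of helping, we obtain the lifetime exponent and the long-run outcome in closed form. The main difficulty is to exclude faster escapes through states containing all three strategies. We then bracket the critical cost of punishment at every selection intensity and show that permanent defectors can remove this restriction.

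# 2 Results

## 2.1 Game structure

A donor can give a benefit $b$ at a cost $c$, with $b>c>0$. An ISR donor who was helped in the previous round helps anyone. Otherwise, the donor helps a Good recipient and punishes a Bad one, paying $\gamma\ge0$ to impose a penalty $\beta\ge0$. Only conduct consistent with ISR is judged Good. ISR pays a complexity cost $d\ge0$. The frequencies of ALLC, ALLD, and ISR are $x$, $y$, and $z$.

The $N$ players revise their strategies by Fermi imitation with intensity $s>0$ and mutate with probability $\mu_N>0$ (Section 4). Throughout, $N\to\infty$ with $s$ and the payoff parameters fixed, and

$$\mu_N\to0,\qquad N^{-1}\log\mu_N\to0. \tag{1}$$

This includes $\mu_N=N^{-k}$ for every $k>0$. A state *prevails* if the stationary distribution converges to the point mass at that state.

## 2.2 Payoffs and barriers

Write $a=c+d$, $A=b-2c+\beta+2\gamma$, and $B=b-c+\beta+\gamma$. On the edge $x=0$, the advantage of ISR over ALLD is

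$$G(z)=-Bz^2+Az-(\gamma+d).$$

Except in Proposition 5, we assume the coexistence condition

$$A>0,\qquad A^2>4B(\gamma+d). \tag{2}$$

Then $G$ has roots $0\le z_1<z_2<1$. The invasion threshold is $z_1$, and the stable mixed equilibrium is $M=(0,1-z_2,z_2)$. The roots delimit three barriers:

$$V_{\rm in}=-\int_0^{z_1}G,\qquad V_{\rm over}=\int_{z_1}^{z_2}G,\qquad V_{\rm sh}=-\int_{z_2}^{1}G.$$

The first opposes the invasion of ALLD by ISR. The second keeps defectors from overrunning $M$. The third opposes the extinction of the shield, after which the population can pass through ALLC to ALLD. Put

$$L=\min\{V_{\rm over},V_{\rm sh}\}.$$

## 2.3 Lifetime of coexistence

Let $M_N$ be a population state on the edge $x=0$ nearest to $M$. Let $\tau$ be the number of revision steps needed to reach the all-ALLD state from $M_N$.

**Theorem 1.** Assume (1) and (2).

(a) For every $s>0$ and $d\ge0$,

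$$\mathbb E\tau\le e^{NsL+o(N)},\qquad\text{and}\qquad L\le\tfrac{4}{27}(c+d)(1-z_1).$$

(b) Let $d\le c/10$. For every $\eta>0$ and all sufficiently small $s>0$,

$$\Pr\big(\tau\ge e^{Ns(L-\eta)}\big)\to1.$$

Thus, for $d\le c/10$, $L$ is the exact lifetime exponent in the limit of weak selection. No benefit or penalty can raise it above $4(c+d)/27$.

Following Sasaki and Uchida (2026), we call punishment *productive* if the average payoff at $M$ exceeds its value at $\beta=\gamma=0$.

**Proposition 2.** Consider parameters satisfying (2).

(a) With $b,c,\gamma,d$ fixed, $L$ strictly increases with $\beta$ while $3(b+\beta)^2<16aB$ and strictly decreases thereafter. As $\beta\to\infty$, $L\sim(c+d)^2/(2\beta)$.

(b) Suppose that (2) also holds at $\beta=\gamma=0$ and that $3b^2\ge16(b-c)(c+d)$. For $d=0$, this means $b\ge4c$. Then every productive pair $(\beta,\gamma)$ gives a smaller $L$ than no punishment does.

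## 2.4 Welfare analysis

Cooperation that collapses sooner may also return sooner. Long-run welfare depends on the balance.

**Theorem 3.** Assume (1), (2), and $d\le c/10$. For all sufficiently small $s>0$:

(a) if $\gamma<c$ and $z_2>3z_1$, then $M$ prevails;

(b) if $\gamma>c$ or $z_2<3z_1$, then ALLD prevails.

The inequality $z_2>3z_1$ is equivalent to $3A^2>16B(\gamma+d)$.

The condition $z_2>3z_1$ says that $V_{\rm in}<V_{\rm over}$, and it is what an analysis of ISR and ALLD alone would give. The condition $\gamma<c$ says that $V_{\rm in}<V_{\rm sh}$. It is caused by ALLC, although the stationary frequency of ALLC tends to zero.

This second condition has a simple explanation. A lone reciprocator among defectors is behind by $\gamma+d$, and a lone defector among reciprocators is ahead by $c+d$. Because $G$ is a parabola, the order of these two numbers determines the order of the two outer barriers. Neither $b$ nor $\beta$ enters the comparison.

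The infinite population gives a different picture. For any fixed $\gamma$, letting $\beta\to\infty$ sends $z_1$ to zero and welfare at $M$ to $b-c-d$. Under the assumptions of Theorem 3, stationary welfare nevertheless tends to zero whenever $\gamma>c$ (Table 1).

**Table 1.** Equilibria, barriers, and outcomes under weak selection for $b=3$, $c=1$, and $d=0$.

| $\beta$ | $\gamma$ | $z_1$ | $z_2$ | Welfare at $M$ | $V_{\rm in}$ | $L$ | Prevailing state |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0.500 | 0.75 | 0 | 0.042 | $M$ |
| 1.5 | 0.5 | 0.180 | 0.695 | 1.13 | 0.041 | 0.091 | $M$ |
| 30 | 0.5 | 0.016 | 0.969 | 1.91 | 0.004 | 0.015 | $M$ |
| 30 | 1.5 | 0.046 | 0.969 | 1.91 | 0.034 | 0.015 | ALLD |

In the last row, punishment has efficiency $\beta/\gamma=20$, and $M$ attracts 95% of the edge. Yet this punishment destroys cooperation that would have prevailed without it.

## 2.5 Stability at any selection intensity

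The restriction on $\gamma$ persists beyond weak selection.

**Theorem 4.** Assume (1), (2), and $d<c$, and fix any $s>0$.

(a) If $\gamma>c^3/(c^2-d^2)$, then ALLD prevails, whatever the values of $b$ and $\beta$.

(b) If $\gamma<c-d$, then $M$ prevails for all sufficiently large $\beta$.

For $d=0$, both thresholds equal $c$.

Finally, suppose that a fixed fraction $\varepsilon\in(0,1)$ of the interacting population consists of permanent defectors. They play the game but neither revise nor serve as role models. The $N$ other players evolve as before.

**Proposition 5.** Assume (1), and fix any $s>0$ and $d,\gamma\ge0$. If

$$\varepsilon(1-\varepsilon)B>2(c+d+\gamma),$$

then the state in which all $N$ revising players use ISR prevails. For large $\beta$, one can take $\varepsilon=3(c+d+\gamma)/B$. The average payoff of the whole population at this state then tends to $b-c-d$ as $\beta\to\infty$.

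# 3 Discussion

Our first question concerned the lifetime of the shield. A large penalty leaves a fraction of about $(c+d)/\beta$ of defectors. Selection for their recovery is bounded, since a defector saves at most the costs of helping and complexity. The lifetime exponent therefore decays like $1/\beta$.

Our second question concerned the long run. When $\gamma+d>0$, the barrier against the emergence of cooperation also decays like $1/\beta$. A greater penalty thus cannot compensate for expensive punishment. For weak selection and $d\le c/10$, the critical cost is exactly the cost of helping.

Our third question concerned durability. Defectors who cannot change their behavior are known to stabilize discrimination in other models (Lotem et al., 1999; Sherratt & Roberts, 2001). Proposition 5 applies that idea to ISR. With a large penalty and expensive punishment, a fraction of order $1/\beta$ of such defectors changes the outcome from full defection to almost full cooperation.

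Our analysis has limitations. We retain the three strategies and the error-free public assessment of the original model, and we assume that reputations settle between strategy revisions. The results are asymptotic in $N$, and how small $s$ must be depends on the payoffs. We do not treat equality in the thresholds or determine the exact exponent for strong selection. The bound $d\le c/10$ comes from our estimates and is not claimed to be optimal.

# 4 Materials and methods

**Payoffs.** Write C, D, and R for ALLC, ALLD, and ISR. The payoffs of Sasaki and Uchida (2026, Eq. 2) are

$$\begin{aligned}
P_D&=b[x+z(x+z)]-\beta zy,\qquad P_C=P_D-c,\\
P_R&=b(x+z)-c(x+z+yz)-\gamma(x+y)y-d.
\end{aligned}$$

Relative to ALLD, the payoff vector is therefore

$$\pi=(-c,0,g),\qquad g=-a+y(Bz+c-\gamma). \tag{3}$$

On the edge $y=0$, ALLC is ahead of ISR by $d$.

**Evolutionary dynamics.** At each step, one random player revises. With probability $\mu=\mu_N$, the player adopts a uniformly random strategy. Otherwise, the player samples a role model from the whole population and copies it according to the Fermi function $\phi(v)=1/(1+e^{-v})$ (Traulsen et al., 2006). At $p=(x,y,z)$, a switch from $i$ to $j\ne i$ has probability

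$$p_i\big[(1-\mu)p_j\,\phi(s(\pi_j-\pi_i))+\mu/3\big].$$

The mean dynamics are

$$\dot p_i=p_i\sum_jp_j\tanh\big(s(\pi_i-\pi_j)/2\big). \tag{4}$$

We use the standard law of large numbers (Kurtz, 1970; Benaïm & Weibull, 2003). Suppose that a chain on the simplex has steps of size $O(1/N)$ and that $N$ times its expected step converges uniformly to a Lipschitz vector field. Then, for fixed $T,\delta>0$, its state after $n$ steps is within $\delta$ of the corresponding solution at time $n/N$ for all $n\le TN$, with probability tending to one uniformly in the initial state.

**Note:** All proofs are in the Supplementary Information. They follow the general approach to metastability of Freidlin and Wentzell (2012), using changes of measure and exponential supermartingales. The barrier functions in §S4 and §S6 are specific to this game.

# Supplementary Information

## S1 Geometry of the barriers

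Write $v_+=\max(v,0)$, $w=1-z$, $w_i=1-z_i$, and $t=w/w_2$. Since $B+c-\gamma=b+\beta$,

$$-G=a-(b+\beta)w+Bw^2=a(1-w/w_1)(1-t). \tag{S1}$$

In particular, $w_1+w_2=(b+\beta)/B$ and $w_1w_2=a/B$.

### S1.1 Comparison of the barriers

Let $\Delta=z_2-z_1$ and $f(v)=Bv^2(3\Delta+2v)/6$. Integrating $G=B(z-z_1)(z_2-z)$ gives

$$V_{\rm in}=f(z_1),\qquad V_{\rm over}=f(\Delta/2),\qquad V_{\rm sh}=f(w_2). \tag{S2}$$

The function $f$ strictly increases on $[0,\infty)$, and $z_1-w_2=A/B-1=(\gamma-c)/B$. Hence

$$\operatorname{sign}(V_{\rm sh}-V_{\rm in})=\operatorname{sign}(c-\gamma),\qquad \operatorname{sign}(V_{\rm over}-V_{\rm in})=\operatorname{sign}(z_2-3z_1). \tag{S3}$$

The last sentence of Theorem 3 follows from $3A^2-16B(\gamma+d)=B^2(3z_2-z_1)(z_2-3z_1)$.

### S1.2 Two bounds

On $[z_1,1]$, define

$$F(z)=L+\int_{z_2}^zG.$$

Its maximum is $F(z_2)=L$, and it is nonpositive at both endpoints. We claim that

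$$F\le aw(1-w/w_1)^2\ \text{ on }[z_1,1],\qquad F\le aw(1-t/2)\ \text{ for }t\le1. \tag{S4}$$

The derivative of $F-aw(1-w/w_1)^2$ with respect to $w$ is $aw(1-w/w_1)(3/w_1-1/w_2)$. This difference is therefore monotone. It is nonpositive at both endpoints, which proves the first bound. The second follows by integrating $dF/dw=-G\le a(1-t)$ from $w=0$.

Maximizing the first bound and setting $t=1$ in the second gives

$$L\le4aw_1/27,\qquad L\le aw_2/2. \tag{S5}$$

### S1.3 Proof of Proposition 2

(a) Since $\partial G/\partial\beta=z(1-z)$, both $z_2$ and $V_{\rm over}$ strictly increase with $\beta$, while $V_{\rm sh}$ strictly decreases. By (S2), $V_{\rm sh}\le V_{\rm over}$ if and only if $w_1\ge3w_2$. This is equivalent to $3(w_1+w_2)^2\ge16w_1w_2$, that is, to $3(b+\beta)^2\ge16aB$. As $\beta\to\infty$, we have $\Delta\to1$ and $w_2\sim a/\beta$. Thus $L=f(w_2)\sim a^2/(2\beta)$.

(b) Let $G_0$, $z_0$, and $L_0$ denote $G$, $z_2$, and $L$ at $\beta=\gamma=0$. The hypotheses give $b>2c$ and $L_0=-\int_{z_0}^1G_0$. Welfare at $M$ equals

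$$P_R(M)=(b-2c)z_2+cz_2^2-\gamma w_2^2-d,$$

so productive punishment requires $z_2>z_0$. The difference $G-G_0=w(\beta z-\gamma w)$ is then positive at $z_2$, and hence on $[z_2,1)$. Therefore

$$L\le V_{\rm sh}<-\int_{z_2}^1G_0<L_0.\qquad\blacksquare$$

## S2 Upper bounds on passage times

**Lemma S1.** For every $s>0$ and $d\ge0$, uniformly in the initial state, the mean time to reach ALLD is at most $e^{NsL+o(N)}$. The mean time to reach $M_N$ is at most $e^{NsV_{\rm in}+o(N)}$.

*Proof.* Say that a passage *costs at most* $V$ if, for each $\eta>0$, there is a $T$ such that, for large $N$, it is completed within $TN$ steps with probability at least $e^{-N(V+\eta)}$. All estimates below are uniform in the endpoints. Costs add by the strong Markov property.

**Step 1: short moves.** Suppose that two states differ in the strategies of at most $\delta N$ players, where $\delta<1$. Convert these players one at a time, from strategies in surplus to strategies in deficit.

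At most two conversions introduce an absent strategy, and each has probability at least $\mu/(3N)$. Every other conversion $i\to j$ has probability at least $Cp_ip_j$, for a constant $C\in(0,1)$. Each frequency changes monotonically, so the factors contributed by one strategy are distinct positive multiples of $1/N$. If there are $m\le\delta N$ of them, their product is at least $m!/N^m\ge(\delta/e)^{\delta N}$. The move thus has probability at least

$$\big(\mu/(3N)\big)^2\,C^{\delta N}(\delta/e)^{3\delta N}.$$

By (1), its cost tends to zero with $\delta$.

**Step 2: reaching the edge $x=0$.** A short move makes $y\ge\delta$. Under (4), because $\pi_C=\pi_D-c$, the ratio $x/y$ decays at an exponential rate bounded away from zero. By the law of large numbers, the chain reaches $x\le\delta$ in $O(N)$ steps with probability tending to one. Another short move makes $x=0$. Since $\delta$ is arbitrary, this passage has zero cost.

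**Step 3: moving along an edge.** On any edge, let $v$ be the frequency of one strategy and $\Gamma(v)$ its payoff advantage. We show that moving from $v_0$ to $v_1>v_0$ costs at most $s\int_{v_0}^{v_1}(-\Gamma)_+$.

By Step 1, we may assume $\delta\le v_0<v_1\le1-\delta$. Consider the mutation-free chain with advantage $\tilde\Gamma=|\Gamma|+\delta$. Its mean velocity is bounded away from zero on compact subsets of $(0,1)$. For some $T$ and all large $N$, it therefore reaches $v_1$ within $TN$ steps with probability at least $1/2$.

Put $k=s(\tilde\Gamma-\Gamma)/2=s(-\Gamma)_++s\delta/2$. We have $\phi(\xi)=e^{\xi/2}/(2\cosh(\xi/2))$ and $\tilde\Gamma\ge|\Gamma|$. The ratio of original to auxiliary transition probabilities is therefore at least:

- $(1-\mu)e^{-k(v)}$ for an upward step;
- $(1-\mu)e^{k(v)}$ for a downward step;
- $1-\mu$ for no change.

Since $k$ is Lipschitz, the exponents of an upward step from $v$ and a downward step from $v+1/N$ cancel up to $O(1/N)$. Summing over the successful auxiliary paths gives a probability of at least

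$$\tfrac12(1-\mu)^{TN}\exp\Big(-N\int_{v_0}^{v_1}k-O(T)\Big).$$

The claim follows because $\mu\to0$ and $\delta$ is arbitrary.

**Step 4: complete routes.** From any point with $x=0$, the direct route to ALLD costs at most $sV_{\rm over}$, and nothing if $z\le z_1$. If $z>z_1$, the route to the ISR vertex costs at most $sV_{\rm sh}$. Continuing to ALLC and then to ALLD costs nothing, since the advantages are $d\ge0$ and $c>0$.

Hence reaching ALLD costs at most $sL$ from every state. Similarly, reaching $M_N$ costs at most $sV_{\rm in}$. Repeating attempts of length $TN$ gives the mean times. ∎

Lemma S1 and (S5) prove Theorem 1(a).

## S3 Residence times and stationary states

For a function $J$ with partial derivatives $J_i$, put

$$H_J=\sum_{i\ne j}p_ip_j\,\phi(s(\pi_j-\pi_i))\big(e^{J_i-J_j}-1\big).$$

With $\xi=s(\pi_j-\pi_i)$ and $q=J_j-J_i$, the pair $\{i,j\}$ contributes $p_ip_j$ times

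$$\phi(-\xi)(e^q-1)(1-e^{\xi-q})=\cosh q-1-\tanh(\xi/2)\sinh q. \tag{S6}$$

This is negative if $0<q<\xi$ and zero if $q=0$.

**Lemma S2.** Let $\Omega$ be a closed subset of the simplex, and let $J$ be continuous on the simplex. Suppose that $J$ is $C^1$ near the band $\Omega\cap\{\ell\le J\le h\}$ and that $H_J<0$ on the band. Start in $\Omega$ with $J\ge h$. The probability that $J$ falls below $\ell$ within $n$ steps, and no later than the first exit from $\Omega$, is at most

$$(n+1)e^{-N(h-\ell)+o(N)}.$$

*Proof.* Let $\psi=e^{-NJ}$. On the compact band, its expected increment is $\psi(H_J+o(1))$ uniformly, which is negative for large $N$. Where $J>h$, uniform continuity bounds the expected increment by $e^{-Nh+o(N)}$.

Stop at step $n$, on leaving $\Omega$, or when $J<\ell$, whichever comes first. The stopped value of $\psi$ has mean at most $(n+1)e^{-Nh+o(N)}$. On the event in question, it exceeds $e^{-N\ell}$. Markov's inequality completes the proof. ∎

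**Lemma S3.** Let $p^*$ be $M$ or ALLD, and let $p^*_N$ be $M_N$ or ALLD, respectively. Let $\Omega\subset\{y>0\}$ be closed and contain no rest point of (4) on the edge $x=0$ other than $p^*$. Suppose that, for some $V'>V$:

- the mean time to reach $p^*_N$ is at most $e^{NV+o(N)}$, uniformly in the initial state;
- from $p^*_N$, the chain stays in $\Omega$ for $e^{NV'}$ steps with probability tending to one.

Then $p^*$ prevails.

*Proof.* From any initial distribution, the chain lies in $\Omega$ at step $\lfloor e^{NV'}\rfloor$ with probability tending to one. Every weak limit of the stationary distributions is therefore supported on $\Omega$. By the law of large numbers, this limit is invariant under (4). By the Poincaré recurrence theorem, it is concentrated on recurrent points.

Where $x,y>0$, the ratio $x/y$ strictly decreases, so no such point is recurrent. On the edge $x=0$, only rest points are recurrent. This leaves $p^*$. ∎

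## S4 Barrier functions for weak selection

Let $\langle v,v'\rangle$ denote the covariance of two vectors indexed by $(C,D,R)$, with weights $(x,y,z)$. For a smooth function $\Theta$, define

$$Q(\Theta)=\langle\nabla\Theta,\nabla\Theta-\pi\rangle.$$

Fix $\theta\in(0,1)$. Expanding (S6) gives, uniformly on compact sets where $\Theta$ is smooth,

$$H_{\theta s\Theta}=\tfrac12\theta s^2\big[Q(\Theta)-(1-\theta)\langle\nabla\Theta,\nabla\Theta\rangle\big]+O(s^4). \tag{S7}$$

We therefore seek functions with $Q\le0$.

For $w>0$, let $u=y/w$, so that $x=w(1-u)$. Put $v^*=v_R-uv_D-(1-u)v_C$ and $v^\circ=v_D-v_C$. Conditioning on whether a player uses ISR gives

$$\langle v,v'\rangle=zw\,v^*v'^*+xu\,v^\circ v'^\circ. \tag{S8}$$

By (3), $g=uG-(1-u)a$, where $G=G(z)$. Hence

$$\pi^*=uG-(1-u)d,\qquad \pi^\circ=c. \tag{S9}$$

### S4.1 Around the mixed equilibrium

Let $K=F/w$ and $\kappa=\sqrt{c/(100w_2)}$. Define

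$$\Phi=\Big[\big(\sqrt{yK(z)}-\kappa x\big)_+\Big]^2$$

where $z>z_1$ and $F(z)>0$, and put $\Phi=0$ elsewhere. Since $\Phi\le uF$ on the first region, $\Phi$ is continuous. Its maximum is $L$, attained only at $M$. It is smooth wherever it is positive.

**Lemma S4.** If $d\le c/10$, then $Q(\Phi)\le0$ and $\langle\nabla\Phi,\nabla\Phi\rangle>0$ wherever $0<\Phi<L$.

*Proof.* Rescale the payoffs so that $c=1$. Put

$$\rho=\kappa\sqrt{yK},\qquad r=1-\frac{\kappa x}{\sqrt{yK}}\in(0,1],\qquad Y=G+2(1-r)K.$$

The definitions and (S5) give

$$(1-u)\rho=(1-r)uK,\qquad \rho^2=\frac{utK}{100},\qquad tK=\frac F{w_2}\le\frac a2\le0.55. \tag{S10}$$

In particular, $\rho<0.075$.

Since $K'(z)=(G+K)/w$, the gradient is $v=\nabla\Phi=r\big(-2\rho,\ K,\ u(G+K)\big)$. By (S9) and (S10),

$$v^\circ=r(K+2\rho),\qquad v^*=ruY,\qquad v^*-\pi^*=(1-u)(d+2\rho-\rho Y/K).$$

If $x>0$, then $\langle v,v\rangle\ge xu(v^\circ)^2>0$. If $x=0$, then $\langle v,v\rangle=zwG^2>0$, because $z\in(z_1,1)$ and $z\ne z_2$.

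Equation (S8) also gives $Q(\Phi)=rxu(E_1+E_2)$, where

$$E_1=zY(d+2\rho-\rho Y/K),\qquad E_2=(K+2\rho)\big(r(K+2\rho)-1\big).$$

It remains to show that $E_1+E_2<0$.

**Case 1: $t\ge1$.** Maximizing over $Y$ and using $z\le1$ gives

$$E_1\le\frac{K(d+2\rho)^2}{4\rho}=\frac{d^2K}{4\rho}+(d+\rho)K.$$

By (S10),

$$\frac K\rho=\frac{100\rho}{ut}\le\frac{100\rho}{u}=100\big[\rho+(1-r)K\big].$$

Also, $d\le0.1$ and $K+2\rho\le0.7$. Thus

$$E_1+E_2\le K\Big[\frac{1-r}{4}+0.175+0.7r-1\Big]+\rho\Big[\frac14+1.4r-2\Big]<0.$$

**Case 2: $t<1$.** Since $z\ge1-w/w_1$, Eq. (S1) and the first bound in (S4) give

$$-zG\ge a(1-w/w_1)^2(1-t)\ge(1-t)K.$$

Hence $X=zY$ satisfies $X\le(1+t-2r)K$. Moreover, $zY^2\ge X^2\ge-2XK-K^2$, so $E_1\le X(d+4\rho)+\rho K$. It follows that

$$E_1+E_2\le(1+t-2r)K(d+4\rho)+\rho K+(K+2\rho)\big(r(K+2\rho)-1\big).$$

With the other quantities held fixed, the right side is affine in $r$. It suffices to check $r=0$ and $r=1$.

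At $r=0$, it is at most $K(0.8+0.075-1)<0$. At $r=1$, it equals

$$K(K-a)+tK(d+4\rho)+4\rho^2+\rho(K-2).$$

The second bound in (S4) gives $K-a\le-at/2$ and $K<2$. Equation (S10) gives $4\rho^2\le0.04\,tK$. The expression is therefore at most

$$tK\Big(\frac{d-1}{2}+4\rho+0.04\Big)\le tK(-0.45+0.34)<0.\qquad\blacksquare$$

### S4.2 Around full defection

Suppose that $z_1>0$. Let $\lambda=\min\{1,c/V_{\rm in}\}$ and $K_0(z)=-w^{-1}\int_z^{z_1}G$. Define $\Psi=\lambda yK_0$ for $z<z_1$, and put $\Psi=0$ otherwise. This function is continuous, and smooth where positive. Its maximum, $\min\{V_{\rm in},c\}$, is attained only at ALLD.

**Lemma S5.** We have $Q(\Psi)\le0$ and $\langle\nabla\Psi,\nabla\Psi\rangle>0$ wherever $0<\Psi<\min\{V_{\rm in},c\}$.

*Proof.* The function $-\int_z^{z_1}G$ is convex on $[0,z_1]$. It is therefore at most $V_{\rm in}(1-z/z_1)\le V_{\rm in}w$, so $\lambda K_0\le c$.

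For $v=\nabla\Psi$, we have $v^*=\lambda uG$ and $v^\circ=\lambda K_0$. Since $G<0$ for $z<z_1$,

$$Q(\Psi)=-\lambda(1-\lambda)zwu^2G^2+\lambda zxudG+\lambda xuK_0(\lambda K_0-c)\le0.$$

The variance is positive by the second term of (S8) if $x>0$. If $x=0$, then $0<z<z_1$, and the first term is positive. ∎

## S5 Proofs of Theorems 1(b) and 3

Fix $\theta\in(0,1)$ and a small $\delta>0$. By Lemma S4, compactness, and (S7), we have $H_{\theta s\Phi}<0$ on $\{\delta\le\Phi\le L-\delta\}$ for all sufficiently small $s$.

Apply Lemma S2 with $\Omega$ equal to the whole simplex. Starting from $M_N$, the chain stays in $\{\Phi\ge\delta\}$ for $e^{N\theta s(L-3\delta)}$ steps with probability tending to one. This set excludes ALLD. Taking $\theta$ close to one and $\delta$ small proves Theorem 1(b).

If $\gamma<c$ and $z_2>3z_1$, then $V_{\rm in}<L$ by (S3). Choose $\theta$ and $\delta$ so that $\theta(L-3\delta)>V_{\rm in}$. On $\{\Phi\ge\delta\}$, we have $y>0$ and $z>z_1$. Lemmas S1 and S3 show that $M$ prevails.

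If $\gamma>c$ or $z_2<3z_1$, then $V_{\rm in}>L>0$, so $z_1>0$. Also, $c>L$ by (S5). Choose $\theta$ and $\delta$ so that $\theta(\min\{V_{\rm in},c\}-3\delta)>L$, and repeat the argument using Lemma S5. On $\{\Psi\ge\delta\}$, we have $y>0$ and $z<z_1$. Hence ALLD prevails. ∎

## S6 Proof of Theorem 4

### S6.1 Expensive punishment

Let $\omega(v)=\min\{c,-G(v)\}$ and $U=\int_0^{z_1}\omega$. We first show that $U>V_{\rm sh}$.

Put $\sigma=(\gamma-c)/B>0$. The reflection $z\mapsto z_1+z_2-z$ preserves $G$ and maps $[z_2,1]$ onto $[\sigma,z_1]$. On $[0,\sigma]$, we have $-G\ge a\ge c$. Using $-G\le a(1-t)$ on $[z_2,1]$, we obtain

$$U-V_{\rm sh}=c\sigma-\int_{z_2}^1(-G-c)_+\ \ge\ c\sigma-\frac{d^2w_2}{2a}.$$

Since $w_1\ge(w_1+w_2)/2$, we have $w_2/a=1/(Bw_1)\le2/(b+\beta)$. Moreover,

$$\frac B{b+\beta}=1+\frac{\gamma-c}{b+\beta}\le\frac\gamma c.$$

Therefore $B(U-V_{\rm sh})\ge c(\gamma-c)-d^2\gamma/c$, which is positive by hypothesis.

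For $\theta\in(0,1)$, define

$$J=\theta s\int_{\min\{1-y,z_1\}}^{z_1}\omega.$$

Where $0<J<\theta sU$, we have $0<1-y<z_1$ and $J_D=\theta s\,\omega(1-y)$, while $J_C=J_R=0$. ALLD is ahead of ALLC by $c$. By (3), it is ahead of ISR by

$$-g=-G(1-y)+Bxy.$$

Both advantages are at least $\omega(1-y)>0$. Thus (S6) gives $H_J<0$ on this region for every $s$.

Choose $\theta$ and $\delta$ with $\theta(U-3\delta)>V_{\rm sh}\ge L$. Apply Lemma S2 with $\ell=\theta s\delta$ and $h=\theta s(U-\delta)$. Lemmas S1 and S3, with the set $\{J\ge\ell\}$, then prove part (a).

### S6.2 Cheap punishment

Choose $\delta\in(0,c/2)$ and $\theta\in(0,1)$ with $\theta(c-2\delta)^2>(\gamma+d)^2$. Then choose $\alpha\in(0,1/8]$ with $(d+2\delta)(1-2\alpha)\ge d+\delta$. These constants do not depend on $\beta$. Put

$$y_0=\frac{d+2\delta}{b+\beta},\qquad \Omega=\{x\le\alpha,\ y_0\le y\le\alpha\}.$$

For large $\beta$, Eq. (S1) gives $y_0<a/(b+\beta)<w_2<\alpha/2$ and $w_1>\alpha$. Thus $M$ is the only edge rest point in $\Omega$. Since $\gamma<c$, Eq. (3) gives

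$$-a+(b+\beta)yz\ \le\ g\ \le\ -a+(b+\beta)y. \tag{S11}$$

In particular, $g+c\ge\delta$ on $\Omega$. Start from $M_N$ and apply Lemma S2 to each of the three exits from $\Omega$. We call $h-\ell$ the barrier.

**Exit through $x>\alpha$.** ALLC is behind both other strategies by at least $\delta$. For $J=-s\delta x/2$, Eq. (S6) gives $H_J<0$ on the band $\alpha/2\le x\le\alpha$. The barrier is $s\delta\alpha/4$.

**Exit through $y>\alpha$.** For $J=-y\log2$, we have

$$H_J\le y\big[\tfrac18+\phi(-sg)-\tfrac38\phi(sg)\big].$$

On the band $\alpha/2\le y\le\alpha$, Eq. (S11) shows that $g\to\infty$ uniformly as $\beta\to\infty$. Hence $H_J<0$ there for large $\beta$. The barrier is $(\alpha/2)\log2$.

**Exit through $y<y_0$.** Take

$$J=\theta s\int_{y_0}^y\big(a-(b+\beta)v\big)_+\,dv.$$

For $y_0\le y<a/(b+\beta)$, the integrand at $y$ is positive and at most $\min\{c,-g\}$. Hence $H_J<0$ there by (S6). For large $N$, $J$ takes its maximum value at $M_N$. With $\ell=0$, we obtain any barrier below this maximum, which is

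$$\frac{\theta s(c-2\delta)^2}{2(b+\beta)}.$$

Finally, convexity of $-G$ and $z_1z_2=(\gamma+d)/B$ give

$$V_{\rm in}\le\frac{(\gamma+d)z_1}{2}=\frac{(\gamma+d)^2}{2Bz_2}.$$

Since $Bz_2/(b+\beta)\to1$, all three barriers can be taken larger than $sV_{\rm in}$ for large $\beta$. A union bound over the exits, followed by Lemmas S1 and S3, proves part (b). ∎

## S7 Proof of Proposition 5

Let $x,y,z$ now be frequencies among the revising players. Payoffs are evaluated at $\big((1-\varepsilon)x,\ \varepsilon+(1-\varepsilon)y,\ (1-\varepsilon)z\big)$. By (3), the advantage of ISR over either other strategy is at least

$$\Gamma(z)=\varepsilon(1-\varepsilon)Bz-(a+\gamma).$$

This function is increasing, and $\Gamma(1/2)>0$ by hypothesis.

Suppose that $k=Nz$ players use ISR. The probability of gaining one is at least $T_k^+$, and that of losing one is at most $T_k^-$, where

$$\begin{aligned}
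T_k^+&=(1-z)\big[(1-\mu)z\,\phi(s\Gamma)+\mu/3\big],\\
T_k^-&=z\big[(1-\mu)(1-z)\,\phi(-s\Gamma)+2\mu/3\big].
\end{aligned}$$

Let $m_k$ be the stationary probability of having $k$ ISR players. The stationary flows between levels $k$ and $k+1$ balance, so $m_kT_k^+\le m_{k+1}T_{k+1}^-$.

For $0<k<N$, we have $T_k^-/T_k^+\le e^{-s\Gamma(z)}\big[1+C\mu/(1-z)\big]$ for a constant $C$. For $k<N$, we also have $T_k^+\ge\mu/(3N)$. Since $\int_0^1\log(1+C\mu/v)\,dv\to0$, iteration and (1) give, uniformly in $k<N$,

$$m_k\le\frac1{T_k^+}\prod_{j=k+1}^{N-1}\frac{T_j^-}{T_j^+}\le\exp\Big(-Ns\int_{k/N}^1\Gamma+o(N)\Big).$$

The integral is at least $(1-k/N)\,\Gamma(1/2)$. Hence the stationary distribution concentrates at $z=1$.

Now take $\varepsilon=3(a+\gamma)/B$ and let $\beta\to\infty$. The hypothesis holds once $\varepsilon<1/3$. At the prevailing state, $P_R\to b-c-d$. The permanent defectors earn $b(1-\varepsilon)^2-\beta\varepsilon(1-\varepsilon)$, which stays bounded while their frequency tends to zero. The average payoff therefore tends to $b-c-d$. ∎
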